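# Privacy with Split Samples: How Narrow Can the Intervals Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split sampling replaces each sensitive record by its cell in one of $S$ discretization schemes. We ask how narrow the cells can be if the anonymous file must hide one record, in the $(\varepsilon,\delta)$ sense, from an observer who knows the other $N$ records. Schemes are assigned independently, uniformly and in secret, with $\varepsilon\le1$, $\delta\le1/N$ and $t=\log(1/\delta)/(\varepsilon^2N)$ small. For any fixed number $P$ of bounded variables and every $S\ge2$, we find the optimal width up to constants. The lower bound holds for every design and data set. The matching design is private at data sets that are spread over the support, and some such restriction is unavoidable. The optimal root mean square width is $t^{1/2}$ for $P=1$, $(t\log(1/t))^{1/2}$ for $P=2$, and $t^{1/P}$ for $P\ge3$. Two schemes attain it. The optimal mean width for one variable is $(t/S)^{1/2}+t\log^2(1/t)$, which for large $S$ is nearly the square of what the shifting method can achieve.

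## 1. Introduction

Data providers often publish intervals in place of sensitive values. Every published statement is then true, yet no exact value is shown. Narrow intervals are more useful and wide ones are safer, so the provider needs to know how narrow they may be.

Take weekly income. One scheme may cut it at 100, 200, 300 dollars and so on, and another at 50, 150, 250 dollars. Chan, Mátyás and Reguly (2024) propose assigning each person at random to one of $S$ such schemes. They call this *split sampling*, and the version with equally spaced translates the *shifting method*. They present it as an alternative to adding noise and note that the number of intervals trades privacy against accuracy. They do not determine the best possible trade-off.

We determine it when the differential privacy inequality is imposed on the whole released file, at a given data set. Let $t=\log(1/\delta)/(\varepsilon^2N)$ be small, with $\varepsilon\le1$ and $\delta\le1/N$. For data spread over $[0,1]^P$ and $S\ge2$, the smallest cell widths compatible with privacy have the following orders.

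| Variables | Root mean square or maximal width | Mean width |
|---|---|---|
| $P=1$ | $t^{1/2}$ | $(t/S)^{1/2}+t\log^2(1/t)$ |
| $P=2$ | $(t\log(1/t))^{1/2}$ | $(t+t\log(1/t)/S)^{1/2}$ |
| $P\ge3$ | $t^{1/P}$ | $t^{1/P}$ |

Proposition 1 also covers all intermediate moments. In mean square, no number of schemes improves the order attained by shifting with two. In mean width, a nested design does much better than shifting when $P=1$. The protection comes entirely from uncertainty about which schemes the other people received.

An anonymous file of independently processed records belongs to the shuffle model of privacy (Cheu et al., 2019). The general guarantees of Balle et al. (2019) and Feldman et al. (2021) use outputs that every person can produce. No narrow truthful interval is such an output. The protocol of Balle et al. sometimes reports false values, is private at all data sets, and has root mean square error of order $t^{1/3}$ per record when $P=1$.

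Closest to our setting are results that keep the other records fixed and heterogeneous. Han and Niles-Weed (2024, Theorem 1.6) require finite $\chi^2$ divergences between the output laws. Shvets (2026) shows that a quadratic form in the inverse covariance of the counts governs privacy, for binary inputs, a fixed alphabet and full support. The flow energy used below is an upper bound for a form of this kind. Here, however, distant people have disjoint outputs and the alphabet grows with $N$.

Truthful release has also been studied by Li et al. (2012), who obtain differential privacy by subsampling and suppressing records. We keep every record. Ding and Ding (2022) study random intervals under a different notion of privacy. To our knowledge, the optimal widths above have not been determined before.

Section 2 states the problem and the main result. Section 3 proves the lower bound, and Section 4 constructs the matching design. Section 5 gives a consequence for least squares, and Section 6 concludes.

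## 2. The Privacy Problem

Records lie in $[0,1]^P$, where $P$ counts all released variables. A *design* is a list of $S$ finite measurable partitions of $[0,1]^P$, called schemes. They may have different numbers of cells, and repetitions are allowed. Write $\mathcal C^{(s)}(x)$ for the cell of scheme $s$ that contains $x$.

Each record $x$ independently receives a uniform $s\in\{1,\dots,S\}$ and is replaced by the label $(s,\mathcal C^{(s)}(x))$. The released file is the multiset of labels.

In the shifting method with $M$ intervals, scheme $s$ cuts every axis at
$$\frac{s-1}{S(M-1)}+\frac{j}{M-1},\qquad j=0,\dots,M-2 .$$

### 2.1 Data privacy

Following Dwork et al. (2006), call random objects $T,T'$ *$(\varepsilon,\delta)$-close* if
$$\Pr(T\in F)\le e^\varepsilon\Pr(T'\in F)+\delta$$
for every event $F$, and the same holds with $T,T'$ interchanged.

The data consist of one target record and $N\ge2$ other records $z=(z_1,\dots,z_N)$. A design is *private at $z$* if the files produced from $(x,z)$ and $(x',z)$ are $(\varepsilon,\delta)$-close for all $x,x'\in[0,1]^P$. This is a per-instance requirement in the spirit of Wang (2019). The observer may know $z$ exactly, but does not see the assignments.

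*Remark 1*: With $S=1$ the file is deterministic, so only the partition with one cell is private. Chan et al. use a different measure, evaluated interval by interval, under which their Table 2 ranks one scheme as safer than ten.

*Remark 2*: No useful design is private at every $z$. Let $x,x'$ be opposite corners and let all $z_i=x'$. A cell that misses $x'$ cannot appear when the target is $x'$. Hence the cell of $x$ must contain $x'$ with probability at least $1-\delta$.

### 2.2 The quantity of interest

For $1\le q<\infty$, define the *width* of a design by
$$D_q=\sup_{x}\Big(\frac1S\sum_{s=1}^S\big(\operatorname{diam}\mathcal C^{(s)}(x)\big)^q\Big)^{1/q},$$
and let $D_\infty$ be the largest cell diameter. The width bounds the $L^q$ error of any synthetic value $Z^\dagger$ placed in the reported cell, whatever model is fitted later.

*Remark 3*: Adding schemes does not by itself make $Z^\dagger$ accurate. Take the shifting method with $P=1$, $M=2$, and $Z^\dagger$ uniform in the reported interval. As $S\to\infty$,
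$$\mathbb E[Z^\dagger\mid Z=x]\to\int_0^x\frac{1+u}2\,du+\int_x^1\frac u2\,du=\frac14+\frac x2 .$$
Thus the convergence in distribution stated in Proposition 1 of Chan et al. can fail for fixed $M$. It does hold whenever $D_1\to0$.

**Assumption 1.** $0<\varepsilon\le1$, $0<\delta\le1/N$, and $t=\log(1/\delta)/(\varepsilon^2N)\le t_0$, where $t_0$ is a sufficiently small absolute constant.

This implies that $\delta$ is small and that $\delta\le1/N\le\varepsilon^2$.

**Assumption 2.** For a fixed $f\in(0,1)$, every dyadic cube $Q\subseteq[0,1]^P$ of volume $|Q|\ge t/f$ contains at least $fN|Q|$ of the records $z_i$.

Under Assumption 1, an i.i.d. sample with density at least $32f$ satisfies Assumption 2 with probability at least $1-\delta^3$. Indeed, there are at most $N$ such cubes, and by Chernoff's bound each fails with probability at most $e^{-4Nt}\le\delta^4$.

Put $\bar q=\min(q,2)$ and $\sigma=S^{1-2/\bar q}$, and define
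$$
w_q=\begin{cases}
(t/S)^{1/2}+t\log^2(1/t), & P=1,\ q=1,\\
(\sigma t)^{1/2}+t^{1/\bar q}, & P=1,\ q>1,\\
\big(t+\sigma t\log(1/t)\big)^{1/2}, & P=2,\\
t^{1/P}, & P\ge3.
\end{cases}
$$

**Proposition 1.** *Let Assumption 1 hold, with $S\ge2$ and $1\le q\le\infty$.*

*(i) Every design with $S$ schemes that is private at even one $z$ has $D_q\ge c\,w_q$.*

*(ii) There is a design with $S$ schemes and rectangular cells that has $D_q\le Cw_q$ and is private at every $z$ satisfying Assumption 2.*

Throughout, $c$ and $C$ are positive constants that depend at most on $P,q,f$ and may change between occurrences. The design in (i) may be tailored to $z$. The design in (ii) does not depend on $z$.

## 3. The Lower Bound

The observer will add up a score over the file. We first find how much variance this sum needs in order to hide the target. We then find a score with little variance.

### 3.1 The variance needed to hide a record

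**Lemma 1.** *Let Assumption 1 hold. Let $W$ be a centered sum of independent $[0,1]$-valued variables, with variance $\tau^2$. Let $U,U'\in[0,1]$ be independent of $W$, with $\Pr(U=1)\ge0.9$ and $\Pr(U'=0)\ge0.9$. If $W+U$ and $W+U'$ are $(\varepsilon,\delta)$-close, then $\tau^2\ge c\log(1/\delta)/\varepsilon^2$.*

*Proof.* Put $H(y)=\Pr(W\ge y)$ and $\ell=\log(1/\delta)$. Closeness on $[y,\infty)$ gives
$$0.9H(y-1)+0.1H(y)\le e^\varepsilon\big(0.9H(y)+0.1H(y-1)\big)+\delta .$$
Since $\varepsilon\le1$,
$$H(y-1)\le\frac{9e^\varepsilon-1}{9-e^\varepsilon}H(y)+2\delta\le e^{2\varepsilon}H(y)+2\delta .$$
Chebyshev's inequality gives $H(-2\tau)\ge3/4$. Iterating $m=\lfloor\ell/(8\varepsilon)\rfloor$ times, we obtain
$$\tfrac34\le e^{2\varepsilon m}\big(H(m-2\tau)+\delta/\varepsilon\big).$$
Here $e^{2\varepsilon m}\le e^{\ell/4}$ and $\delta/\varepsilon\le e^{-\ell/2}$. As $\ell$ is large, $H(m-2\tau)\ge\frac12e^{-\ell/4}$.

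The summands are bounded, so $\mathbb Ee^{8\varepsilon W}\le e^{C\varepsilon^2\tau^2}$. Markov's inequality therefore gives
$$H(m-2\tau)\le\exp(-\ell+8+16\varepsilon\tau+C\varepsilon^2\tau^2).$$
Comparing the two bounds yields $16\varepsilon\tau+C\varepsilon^2\tau^2\ge3\ell/4-9$, which proves the claim. ∎

### 3.2 The choice of score

The next result does not need truthful cells. It applies to any randomization performed record by record.

**Proposition 2.** *Let Assumption 1 hold. Replace each record $x$ independently by a random vector $Z^\dagger(x)\in\mathbb R^P$, and put $d_q=\sup_x(\mathbb E|Z^\dagger(x)-x|^q)^{1/q}$. If the resulting multiset is private at some $z$, then:*

*(a) $d_1\ge ct^{1/P}$;*

*(b) $d_2^2\ge ct$ when $P=1$;*

*(c) $d_2^2\ge ct\log(1/t)$ when $P=2$;*

*(d) $d_1\ge ct\log^2(1/t)$ when $P=1$.*

*Proof.* Let $d>0$ be any upper bound for the relevant $d_q$, and put $r=10d$. We may assume $r\le1/8$, since the claims are otherwise immediate. By Markov's inequality, $|Z^\dagger(x)-x|\le r$ with probability at least $0.9$.

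Let $\phi:\mathbb R^P\to[0,1]$ equal one on $\{|y|\le r\}$ and zero on $\{|y|\ge1/4\}$. Define
$$\Omega(h)=\int_{\mathbb R^P}\big(\phi(y+h)-\phi(y)\big)^2dy .$$
Write $Z_i^\dagger$ for the output of $z_i$. A variance is at most the mean square distance from any constant, so
$$
\int_{[0,1]^P}\sum_{i=1}^N\operatorname{Var}\phi(Z_i^\dagger-x)\,dx
\le\sum_{i=1}^N\mathbb E\int_{\mathbb R^P}\big(\phi(Z_i^\dagger-x)-\phi(z_i-x)\big)^2dx
=\sum_{i=1}^N\mathbb E\,\Omega(Z_i^\dagger-z_i).
$$
Choose $x\in[0,1]^P$ at which the sum of variances is at most the right side. Choose $x'\in[0,1]^P$ with $|x-x'|\ge1/2$.

Now sum the score $\phi(\cdot-x)$ over the file. A target at $x$ contributes one with probability at least $0.9$. A target at $x'$ contributes zero with probability at least $0.9$. Lemma 1 gives
$$\frac1N\sum_{i=1}^N\mathbb E\,\Omega(Z_i^\dagger-z_i)\ge ct. \tag{1}$$

For (a), let $\phi$ be the indicator of the closed ball of radius $r$. Then $\Omega(h)\le Cr^{P-1}|h|$, and (1) gives $d^P\ge ct$.

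For (b), let $\phi$ fall linearly from one to zero on $1/8\le|y|\le1/4$. The inequality $\Omega(h)\le|h|^2\int|\nabla\phi|^2$ and (1) give $d^2\ge ct$.

For (c) and (d), use the logarithmic cutoff of potential theory,
$$\phi(y)=\min\Big\{1,\frac1\Lambda\log_+\frac1{4|y|}\Big\},\qquad\Lambda=\log\frac1{4r}.$$
When $P=2$, $\int|\nabla\phi|^2=2\pi/\Lambda$, so $d^2\ge ct\Lambda$. When $P=1$, scaling gives
$$\Omega(h)\le\Lambda^{-2}\int_{\mathbb R}\log^2|1+h/y|\,dy=C|h|\Lambda^{-2},$$
so $d\ge ct\Lambda^2$. If $d\ge t^{1/4}/40$, both claims hold trivially. Otherwise $\Lambda\ge\frac14\log(1/t)$, and both follow. ∎

*Proof of Proposition 1(i).* Since $D_q$ is nondecreasing in $q$, it suffices to treat $q\le2$. Let $Z^\dagger$ be a fixed point of the reported cell. The multiset of these points is a function of the file, so Proposition 2 applies.

We have $d_1\le D_q$. No cell has diameter above $S^{1/q}D_q$, so
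$$d_2^2\le(S^{1/q}D_q)^{2-q}D_q^q=D_q^2/\sigma .$$
When $P=1$, diameters are at most one, so also $d_2^2\le D_q^q$. These three inequalities and Proposition 2 bound $D_q$ below by a multiple of each term in $w_q$. ∎

## 4. Optimal Split Sampling

We start with an informal example. Take $P=1$, a scheme with $n$ equal intervals, and its translate by half an interval. Join two intervals when they overlap. This gives a path with $2n$ edges. Each record lies on one edge and reports one of its endpoints by a fair coin.

Moving the target along the path can be offset by reversing one coin on each intervening edge. With $k$ records per edge, this shifts about $2n$ binomial counts, each of variance $k/4$, by one. The squared signal-to-noise ratio has order $n/k\asymp n^2/N$, which suggests the width $t^{1/2}$.

For $P\ge2$, a single path suggests only $t^{1/(P+1)}$. To reach the lower bound, we must divide the unit shift among many paths, although the counts are integers.

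### 4.1 Fractional shifts

Let $(V,E)$ be a finite connected graph, with each edge $e$ directed from $e^-$ to $e^+$. Write $\mathbf 1_u$ for the unit vector of a vertex $u$. For $\theta\in\mathbb R^E$, put
$$\partial\theta=\sum_e\theta_e(\mathbf 1_{e^+}-\mathbf 1_{e^-}).$$
Call the graph *square-generated* if every $\omega\in\mathbb R^E$ with zero signed sum around all 4-cycles has the form $\omega_e=\psi(e^+)-\psi(e^-)$ for some $\psi\in\mathbb R^V$.

**Lemma 2.** *Let the graph be square-generated, and let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Let $B_e+k_e/2\sim\mathrm{Bin}(k_e,1/2)$ be independent, where each $k_e$ is even and at least $C_0\log(|E|/\delta)$ for a large absolute constant $C_0$. Suppose that*
$$\partial\theta=\mathbf 1_u-\mathbf 1_v,\qquad|\theta_e|\le1,\qquad\mathcal E:=\sum_e\frac{\theta_e^2}{k_e}\le\frac{\varepsilon^2}{128\log(2/\delta)} .$$
*Then $\partial B+\mathbf 1_u$ and $\partial B+\mathbf 1_v$ are $(\varepsilon,\delta)$-close.*

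The proof removes high frequencies so that the integer lattice becomes invisible. This idea is related to the Gaussian smoothing of lattices in Micciancio and Regev (2007).

*Proof. Step 1: Interpolating the binomial law.* For even $k$, Cauchy's beta integral (DLMF, 5.12.5) states that
$$b_k(y):=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^k(\omega/2)e^{-iy\omega}d\omega=\frac{2^{-k}k!}{\Gamma(k/2+y+1)\,\Gamma(k/2-y+1)} .$$
On the integers this is the centered binomial law. It is positive for $|y|<k/2+1$. For $|y|=k/2+a$ with $a\ge1$, the reflection formula gives
$$|b_k(y)|\le\frac{2^{-k}k!}{a(a+1)\cdots(a+k)}\le2^{-k}a^{-2}. \tag{2}$$

Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $(-3/2,3/2)$. Define $\tilde b_k$ by inserting $\chi(\omega)$ in the integral. The function $(1-\chi(\omega))\cos^k(\omega/2)$ vanishes on $[-1,1]$, and it vanishes with its derivative at $\pm\pi$. A direct bound and two integrations by parts give
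$$|b_k(y)-\tilde b_k(y)|\le\frac{Ck^2\cos^{k-2}(1/2)}{1+y^2}. \tag{3}$$

On $\mathbb Z^E$, define a nonnegative measure and a signed measure by
$$\nu_\theta(j)=\prod_e\max\{b_{k_e}(j_e-\theta_e),0\},\qquad\tilde\nu_\theta(j)=\prod_e\tilde b_{k_e}(j_e-\theta_e).$$
Note that $\nu_0$ is the law of $B$. Fourier inversion gives
$$\sum_{j\in\mathbb Z}\tilde b_k(j-\theta_e)e^{ij\omega}=\chi(\omega)\cos^k(\omega/2)e^{i\theta_e\omega},\qquad|\omega|\le\pi. \tag{4}$$

By (2) and (3), corresponding factors of $\nu_\theta$ and $\tilde\nu_\theta$ differ in $\ell^1(\mathbb Z)$ by at most $\gamma=Ce^{-c\min k_e}$. By (4), each factor of $\tilde\nu_\theta$ sums to one. The factors of $\nu_\theta$ are nonnegative, so all factors have norm at most $1+2\gamma$. Replacing them one at a time gives, for large $C_0$,
$$\|\nu_\theta-\tilde\nu_\theta\|_1\le|E|\gamma(1+2\gamma)^{|E|}\le2|E|\gamma. \tag{5}$$
The same bound holds with $\theta$ replaced by zero.

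*Step 2: An exact translation.* Fix $\xi\in\mathbb R^V$. Let $\omega_e\in(-\pi,\pi]$ be congruent to $\xi_{e^+}-\xi_{e^-}$ modulo $2\pi$. By (4), the image of $\tilde\nu_\theta$ under $\partial$ has Fourier transform
$$\exp\Big(i\sum_e\theta_e\omega_e\Big)\prod_e\chi(\omega_e)\cos^{k_e}(\omega_e/2)$$
at $\xi$.

Suppose the product is nonzero. Then all $|\omega_e|<3/2$. The signed sum of $\omega$ around a 4-cycle is a multiple of $2\pi$ of absolute value below $6$, so it is zero. Hence $\omega_e=\psi(e^+)-\psi(e^-)$ for some $\psi$, and
$$\sum_e\theta_e\omega_e=\psi(u)-\psi(v)\equiv\xi_u-\xi_v\pmod{2\pi}.$$
The congruence follows by summing $\omega$ along a path from $v$ to $u$.

The image of $\tilde\nu_\theta$ is therefore exactly the image of $\tilde\nu_0$ translated by $\mathbf 1_u-\mathbf 1_v$. By (5), every set $F$ satisfies
$$\nu_\theta\{j:\partial j+\mathbf 1_v\in F\}\le\Pr(\partial B+\mathbf 1_u\in F)+4|E|\gamma. \tag{6}$$

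*Step 3: The likelihood ratio.* On $|y|\le k/3$, the function $g_k=-\log b_k$ is even and satisfies
$$0\le g_k''(y)=\sum_{l\ge1}\big[(k/2+y+l)^{-2}+(k/2-y+l)^{-2}\big]\le8/k .$$
Thus $g_k'$ is odd and $|g_k'(y)|\le8|y|/k$.

By Hoeffding's inequality, all $|B_e|\le k_e/4$ except with probability $2|E|e^{-\min k_e/8}$. Let $\zeta_e=g_{k_e}'(B_e)$ if $|B_e|\le k_e/4$, and $\zeta_e=0$ otherwise. When all $|B_e|\le k_e/4$, Taylor's formula gives
$$\log\frac{\nu_0(B)}{\nu_\theta(B)}\le-\sum_e\theta_e\zeta_e+4\mathcal E .$$
The $\zeta_e$ are independent and symmetric, and
$$\mathbb Ee^{\lambda\zeta_e}\le\mathbb E\cosh(8\lambda B_e/k_e)\le e^{8\lambda^2/k_e}.$$
Hence $-\sum_e\theta_e\zeta_e$ exceeds $\varepsilon/2$ with probability at most $\exp(-\varepsilon^2/(128\mathcal E))\le\delta/2$. Also $4\mathcal E\le\varepsilon/2$.

Outside these two exceptional events, $\nu_0(B)\le e^\varepsilon\nu_\theta(B)$. Together with (6), this gives
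$$\Pr(\partial B+\mathbf 1_v\in F)\le e^\varepsilon\Pr(\partial B+\mathbf 1_u\in F)+\delta/2+C|E|e^{-c\min k_e}.$$
The last term is at most $\delta/2$ for large $C_0$. Using $-\theta$ gives the reverse inequality. ∎

### 4.2 The nested shifting method

We now prove Proposition 1(ii). It suffices to treat $1\le q\le2$, because our design for $q=2$ will satisfy $D_\infty\le Cw_2$.

#### Step 1: The design

Let $\Delta\le1$ be a power of two. Let $m\ge0$ be an integer with
$$2^{mq}\le S/2,\qquad2^m\Delta\le1, \tag{7}$$
and put $n=1/(2^m\Delta)$.

For $0\le j\le m$, let $\Pi_j$ be the partition into dyadic cubes of side $2^j\Delta$. Let $\Pi_{m+1}$ be the grid $\Pi_m$ shifted by half a side in every coordinate and restricted to $[0,1]^P$. Its cells correspond to the $(n+1)^P$ corner points of $\Pi_m$.

For $1\le j\le m+1$, set
$$a_j=\frac1{m+1}+\frac1{j^2}+\frac1{(m+2-j)^2},\qquad\alpha_j=\frac{a_j2^{-jq}}5,$$
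and put $\alpha_0=\alpha_{m+2}=0$. Then $\sum a_j\le5$ and $\sum\alpha_j\le1/2$.

For $j\ge1$, use $\Pi_j$ in $\lceil S(\alpha_j+\alpha_{j+1})/2\rceil$ schemes. Use $\Pi_0$ in the remaining ones. At least $S\alpha_1/2$ remain, since $m+1\le2^m\le S/2$. By (7),
$$D_q^q\le C\Delta^q\Big(1+\sum_{j=1}^{m+1}2^{jq}\big(\alpha_j+\alpha_{j+1}+1/S\big)\Big)\le C\Delta^q. \tag{8}$$
For $S=2$ we have $m=0$, and the design is the shifting method with $M=n+1$.

#### Step 2: Privacy

Define
$$r_P(n)=\sum_{l=1}^nl^{1-P},\qquad R=\sum_{j=1}^{m+1}\frac{2^{j(q-P)}}{a_j}+2^{m(q-P)}r_P(n).$$
We show that the design is private under Assumption 2 whenever
$$\Delta^P\ge KtR, \tag{9}$$
where $K$ is a sufficiently large constant.

*The graph.* It suffices to consider the labels (partition, cell). Given its partition, a record's scheme number is uniform among the copies of that partition, independently of everything else.

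Take these labels as vertices. Join a cell of $\Pi_{j-1}$ to a cell of $\Pi_j$ when they intersect, and call this an edge of type $j$. The edges of type $m+1$ join the cubes of $\Pi_m$ to their corners. The other edges form trees attached to those cubes.

This graph is square-generated. To see this, let $\omega$ have zero sum around all 4-cycles. For corners $p,p'$ of a cube $Q\in\Pi_m$, let $\omega_Q(p,p')$ be its signed sum along $p\to Q\to p'$. The 4-cycle condition says that this value is the same for all cubes having both corners. It therefore defines a function on the edges of the grid $\{0,\dots,n\}^P$.

That function sums to zero around each unit square, because the square's four corners belong to one cube. It is therefore the gradient of some $\psi$ on the grid. The corners of $Q$ are connected by grid edges of $Q$, so $\omega_Q(p,p')=\psi(p')-\psi(p)$ for all of them. Thus $\psi$ extends consistently to each $Q$, and then along the trees.

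*The counts.* Partition $\Pi_j$ has probability at least $(\alpha_j+\alpha_{j+1})/2$. We may therefore generate each assignment as follows. With probability $\alpha_j$, the record has type $j$ and chooses between $\Pi_{j-1}$ and $\Pi_j$ by a fair coin. Otherwise it draws from the residual distribution. A record of type $j$ lies on the edge whose two cells contain it.

The intersection defining an edge of type $j$ is a dyadic cube of side at least $2^{j-2}\Delta$. Since $R\ge c$, condition (9) ensures that Assumption 2 applies to these cubes and that $|E|\le C\Delta^{-P}\le N$. The number of non-target records on such an edge is binomial, with mean at least
$$\mu_j:=\alpha_jfN(2^{j-2}\Delta)^P=cN\Delta^Pa_j2^{j(P-q)}\ge\frac{cN\Delta^P}{R}\ge cK\log(1/\delta).$$
Let $k_j$ be the largest even integer not exceeding $\mu_j/2$. For large $K$, we have $k_j\ge\mu_j/4$. Chernoff's bound shows that, except with probability $\delta/2$, every edge of each type $j$ carries at least $k_j$ records.

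On this event, select $k_j$ records on each edge by their indices. Condition on all types, on the labels of the unselected non-target records, and on the target's partition. None of this depends on the target's value. Up to a common constant vector, the two files are now $\partial B+\mathbf 1_u$ and $\partial B+\mathbf 1_v$. Here $u,v$ are the cells containing $x,x'$, and $B$ is as in Lemma 2.

*The flow.* We use the method of random paths (Lyons and Peres, 2016, Chapter 2). From each of $u,v$, first climb the attached tree, if there is one. This uses at most two edges of each type $j\le m$.

Next choose a uniform point $y\in[0,1]^P$. From each side, walk through the cubes of $\Pi_m$ met by the segment from $x$ or $x'$ to $y$, passing between cubes through common corners. Join the two walks and erase loops to obtain a path from $v$ to $u$. Let $\theta_e$ be its expected signed use of $e$. Then $\partial\theta=\mathbf 1_u-\mathbf 1_v$, and $|\theta_e|$ is at most the probability that $e$ is used.

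Consider an edge of type $m+1$ at distance of order $l/n$ from the start of a segment. That segment's walk uses it only if $y$ lies in a cone of aperture $O(1/l)$, which has probability $O(l^{1-P})$. There are $O(l^{P-1})$ edges in the $l$-th distance shell, and $l\le Cn$. The sum of $\theta_e^2$ over edges of type $m+1$ is therefore at most $Cr_P(n)$. Since $a_{m+1}\ge1$,
$$\mathcal E\le\sum_{j=1}^m\frac2{k_j}+\frac{Cr_P(n)}{k_{m+1}}\le\frac{CR}{N\Delta^P}\le\frac{C\varepsilon^2}{K\log(1/\delta)} .$$

For large $K$, Lemma 2 applies with $\delta/2$. Averaging over the conditioning and adding the exceptional probability proves privacy.

#### Step 3: The parameters

Let $A\ge1$ be a large constant. If $Aw_q>1$, use the design in which every scheme has one cell. Otherwise choose $\Delta$ with $Aw_q\le\Delta<2Aw_q$. In particular, $\Delta\ge t$.

Take $m=0$ if $q=2$ or $P\ge3$. In the other cases take the largest $m$ allowed by (7). For $P\le2$, it follows that either $n=1$ or $2^{m(q-2)}\le C\sigma$.

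The sum over $j$ in $R$ is $O(1)$ if $m=0$ or $q<P$. It is at most $(m+1)^2$ if $q=P$, and it is $O(2^{m(q-P)})$ if $q>P$. These bounds use the second, first and third terms of $a_j$, respectively. Also $r_1(n)=n$, $r_2(n)\le C\log(1/t)$, and $r_P(n)\le C$ for $P\ge3$. Hence
$$
R\le C\times\begin{cases}
\log^2(1/t)+\sigma/\Delta, & P=1,\ q=1,\\
\Delta^{1-q}+\sigma/\Delta, & P=1,\ q>1,\\
1+\sigma\log(1/t), & P=2,\\
1, & P\ge3.
\end{cases}
$$
In every case $tR/\Delta^P\le C/A$. Thus (9) holds for large $A$, and (8) gives $D_q\le Cw_q$. When $m=0$, every cell has diameter at most $\sqrt P\Delta$. This proves Proposition 1(ii). ∎

### 4.3 Some further remarks

#### The original shifting method

The rate $w_2$ does not depend on $S$. It determines how many intervals the shifting method can use.

**Proposition 3.** *Let Assumption 1 hold and let $S\ge2$. If the shifting method is private at some $z$, then $M-1\le C/w_2$. Conversely, it is private at every $z$ satisfying Assumption 2 if $M-1\le c_S/w_2$, where $c_S>0$ depends only on $S,P,f$.*

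*Proof.* The first claim follows from Proposition 1(i), since $D_2\le\sqrt P/(M-1)$.

For the second, put $n=M-1$ and condition on the target's scheme. Call it $s$, except that we take $s=2$ if it is scheme 1. Use only the records assigned to scheme 1 or $s$, an event of probability $2/S$.

The overlap graph of these two schemes is the graph of cubes and corners from Section 4.2. Each intersection is a box with sides at least $1/(Sn)$, so it contains a dyadic cube of side at least $1/(4Sn)$. Step 2 applies with $m=0$ and $\Delta=1/n$, with constants now depending on $S$. Its condition (9) asks that $tn^Pr_P(n)$ be sufficiently small, which holds for $n\le c_S/w_2$. ∎

#### What more schemes can achieve

For $P=1$, the interval containing a uniform point has mean length at least $1/M$ in any partition into at most $M$ intervals. A private shifting design therefore has $D_1\ge c\sqrt t$, however large $S$ is. Under Assumption 2, the nested method has $D_1\le Ct\log^2(1/t)$ once $S\ge1/t$. It gives a small random fraction of the records wide intervals, and these protect the rest.

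For $P=2$, order $\log(1/t)$ schemes are necessary and sufficient for mean width $O(\sqrt t)$. For $P\ge3$, two schemes attain the optimal order for every $q$.

## 5. Linear Models with Discretized Variables

With one or two regressors, private cells can be narrow enough that discretization has no first-order cost, even when both sides of the regression are discretized.

**Proposition 4.** *Let the $N+1$ records $(Y_i,X_i)\in[0,1]^P$, with $P\in\{2,3\}$, be i.i.d. with a Lipschitz density that is at least $32f$. Fix $\varepsilon\le1$ and $a\ge1$, and let $\delta=N^{-a}$. Use the shifting method with $S=2$ and $M-1=\lfloor c_2/w_2\rfloor$.*

*For large $N$, with probability at least $1-\delta$ over the sample, the design is private for every choice of target record. Moreover, least squares with an intercept, computed from the centers of the released cells, satisfies*
$$\sqrt N\big(\hat\beta_{\rm released}-\hat\beta_{\rm confidential}\big)\xrightarrow{p}0 .$$

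*Proof.* For each target, the other records satisfy Assumption 2 except with probability $\delta^3$. A union bound and Proposition 3 give privacy.

Let $\Delta=1/(M-1)$, and let $g$ be a polynomial of degree at most two. Consider a cell $Q$ with center $y_Q$. The linear part of $g(y)-g(y_Q)$ integrates to zero over $Q$. Since the density is Lipschitz, the integral of $g(y)-g(y_Q)$ against it is $O(\Delta^2|Q|)$.

The changes in $g$ caused by discretization are thus i.i.d., bounded by $O(\Delta)$, and have mean $O(\Delta^2)$. Every first and second sample moment changes by $O_p(\Delta^2+\Delta/\sqrt N)$.

Here $\Delta^2=O(N^{-1}\log^2N)$ for $P=2$, and $\Delta^2=O((N^{-1}\log N)^{2/3})$ for $P=3$. The changes are therefore $o_p(N^{-1/2})$. The population covariance matrix is nonsingular, so least squares is a smooth function of these moments near their limits. The claim follows. ∎

## 6. Conclusion

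For data spread over a bounded support, the random assignment in split sampling can satisfy the $(\varepsilon,\delta)$ privacy inequality without falsifying or suppressing a record. Under Assumptions 1 and 2, we have found the smallest width at which this is possible, including the logarithmic factors, for every fixed dimension, every moment $q\ge1$ and every number of schemes. Shifting with two schemes has the optimal order in mean square. With many nested schemes, the mean width improves almost quadratically for one variable and by a factor $\sqrt{\log(1/t)}$ for two. For three or more variables its order cannot be improved.

The guarantees concern a single release with independent, secret assignments. We have not determined the leading constants or their dependence on a growing number of variables.

## References

Balle, B., Bell, J., Gascón, A., Nissim, K., 2019. The privacy blanket of the shuffle model. *CRYPTO 2019*. arXiv:1903.02837.

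Chan, F., Mátyás, L., Reguly, Á., 2024. Modelling with sensitive variables. arXiv preprint.

Cheu, A., Smith, A., Ullman, J., Zeber, D., Zhilyaev, M., 2019. Distributed differential privacy via shuffling. *EUROCRYPT 2019*.

Ding, J., Ding, B., 2022. Interval privacy: A framework for privacy-preserving data collection. *IEEE Transactions on Signal Processing* 70. arXiv:2106.09565.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 5.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., Naor, M., 2006. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT 2006*.

Feldman, V., McMillan, A., Talwar, K., 2021. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS 2021*.

Han, Y., Niles-Weed, J., 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Li, N., Qardaji, W., Su, D., 2012. On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy. *ASIACCS 2012*.

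Lyons, R., Peres, Y., 2016. *Probability on Trees and Networks*. Cambridge University Press.

Micciancio, D., Regev, O., 2007. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* 37, 267–302.

Shvets, A., 2026. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

Wang, Y.-X., 2019. Per-instance differential privacy. *Journal of Privacy and Confidentiality* 9(1).
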